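\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\depth}{depth}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{Universal Approximation by Depth Alone\\[.4em]
\large Characterization, Frequency, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

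\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems choose the weights of a network after the target function has been given. This paper shows that no such choice is needed. For every continuous, piecewise $C^3$, non-affine activation function there is one layer, of width $O(m+n)$, such that the networks obtained by repeating it between fixed affine input and output maps approximate every continuous function from $[-1,1]^m$ to $[-1,1]^n$ uniformly. Only the number of repetitions depends on the target and on the accuracy. If the bias of the input map is drawn at random from a fixed parallelepiped then, almost surely, every target is approximated to every accuracy on a set of depths of positive lower density. For a suitable bias, the depth needed to approximate all members of a H\"older class matches the covering numbers of that class up to a polynomial factor, so that the depth is an entropy-optimal code for the target. The results cover $\tanh$, the logistic function, GELU, ReLU and the square function. For ReLU and Leaky-ReLU, a single orbit is dense in the whole space $C(\rr^m,\rr^n)$.
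\end{abstract}

\section{Introduction}\label{s_intro}
The approximation theory of neural networks began with the theorems of \cite{Cybenko,Hornik}, according to which one sufficiently wide hidden layer can approximate any continuous function on a compact set. The admissible activation functions were characterized in \cite{Leshno}, and \cite{KidgerLyons} showed that width can be traded for depth. In all these results the number of free parameters grows without bound, and the parameters are fitted to the target.

Kratsios \cite{Kratsios} proposed to view universality as a dynamical phenomenon. His Theorem 1 finds dense orbits of topologically transitive maps inside every universal approximator, and his Theorem 4 concerns universal approximators with very few generators. The maps in these theorems come from abstract operator theory. His Theorem 5 then considers a concrete map, the operator $g\mapsto g\circ S$ which adds one fixed layer $S$ to a model, and shows that it is transitive for suitable activation functions. Hence some continuous $g$ has a dense orbit $\{g\circ S^N\}_N$. However, $g$ is supplied by Baire's theorem, and for the usual activation functions it is never a finite network (Proposition~\ref{prop_nogo} below). This raises the question whether the dynamical picture can be realized by actual networks: \emph{can the iterates of one finite layer, with nothing else to adjust, form a universal approximator?}

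This paper answers the question affirmatively for all non-affine piecewise $C^3$ activation functions. It also shows that every target recurs with positive frequency, and it determines how deep one has to go.

The closest earlier results reuse weights across depth, but keep some further object which depends on the target. In \cite{ZLZ}, and in the sharp trade-offs of \cite{LiangChen}, the repeated ReLU blocks depend on the target and on the accuracy. In \cite{AHB} the dependence on the accuracy is removed: for each $f\in C([-1,1])$ there is a recurrent ReLU network, depending on $f$, whose outputs converge to $f$. In \cite{BCW} the ReLU network is fixed and receives a code for the target as an input. In \cite{Cai} a finite vocabulary of maps is fixed and the target determines the order in which they are composed. The ReLU constructions rely on exact copying and exact switching, and our treatment of piecewise linear activation functions is a short argument of the same kind. The main difficulty lies with activation functions such as $\tanh$, for which these exact operations are not available. Once the weights are frozen, each layer makes an error of fixed size. Nevertheless, the input must survive infinitely many layers and the outputs must become arbitrarily accurate.

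Several ingredients have precedents. Reading instructions from the digits of a real number goes back at least to \cite{SiegelmannSontag}, and the logistic map is used for this purpose in \cite{Piantadosi}. The finite-difference emulation of the identity and of the square is as in \cite{KidgerLyons}. Computing at very small scales near a fixed point of a sigmoid appears in \cite{KilianSiegelmann}, for discrete data. Relative phases of oscillators were proposed as a persistent memory in \cite{PSS}. Our notion of frequency is that of \cite{BayartGrivaux}. Finally, smooth maps whose iterates are universal after changes of coordinates are known in dynamics \cite{BonattiDiaz,Turaev}; there the coordinates vary with the iterate, whereas our input and output maps are fixed.

Section~\ref{s_prelim} fixes the terminology. Section~\ref{s_main} states a characterization, an optimality result, and the construction from which both follow. Section~\ref{s_app} extends the results to the whole Euclidean space and examines the hypotheses. The proofs are in the appendices.

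\section{Background and Preliminaries}\label{s_prelim}
\subsection*{Universal Approximation Background}
Fix $m,n\geq1$. Let $I=[-1,1]^m$ and $\BB=C(I,[-1,1]^n)$. Inputs and outputs are measured in the maximum norm, and $\|\cdot\|$ is the uniform norm on $C(I,\rr^n)$. The space $C(\rr^m,\rr^n)$ carries the topology of uniform convergence on compacts. Powers of a self-map denote iterates, $\bullet$ denotes component-wise composition, and $u_+=\max\{u,0\}$.

An activation function $\sigma:\rr\to\rr$ is \emph{piecewise $C^3$} if it is continuous, and is $C^3$ outside a locally finite set. A \emph{network of depth $D$} is a map
\begin{equation}\label{eq_net}
W_D\circ\sigma\bullet W_{D-1}\circ\dots\circ\sigma\bullet W_0
\end{equation}
with affine $W_j$. Its \emph{size} is its total number of hidden neurons. Networks of a given depth are closed under parallelization, linear combinations, and composition with affine maps.

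\begin{defn}[Tied Network]
A \emph{tied network of width $w$} consists of a layer $S=\sigma\bullet(A\cdot+b):\rr^w\to\rr^w$ and affine maps $E:\rr^m\times\rr^k\to\rr^w$ and $L:\rr^w\to\rr^n$. The \emph{orbit} of a \emph{seed} $\zeta\in[0,1]^k$ is the sequence of networks
\[
f_N^\zeta(x)=L\big(S^N(E(x,\zeta))\big),\qquad N=1,2,\dots.
\]
\end{defn}
The seed only shifts the bias of the input map. The input is presented once, and there are no skip connections.

\begin{defn}[Universal Orbit]
An orbit is \emph{universal} for a set of functions if it meets every neighbourhood of every member of that set. It is \emph{frequently universal} if, for each such neighbourhood $\mathcal U$, the lower density
\[
\liminf_{M\to\infty}\frac1M\#\{N\leq M: f^\zeta_N\in \mathcal U\}
\]
is positive.
\end{defn}

For $\FF\subseteq\BB$, let $\NN(\FF,\eps)$ be the least number of closed balls of radius $\eps$ in $C(I,\rr^n)$ which cover $\FF$. We call a non-empty $\FF$ \emph{H\"older-bounded} if its members have a common H\"older exponent in $(0,1]$ and a common H\"older constant.

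\subsection*{Dynamical Background}
\begin{defn}[Driver]
A \emph{driver} is a continuous self-map $\TT$ of $[0,1]^k$ with a finite cover by closed boxes $Z_\alpha$ having the following property. For a word $U=\alpha_0\cdots\alpha_{j-1}$, of length $|U|=j$, put $[U]=\{\zeta:\TT^t\zeta\in Z_{\alpha_t}\text{ for }t<j\}$. There are $\kappa>0$ and a probability measure $\pp$, equivalent to Lebesgue measure, such that the sets $[U]$ of distinct words of equal length meet in null sets, and $\pp[U\alpha]\geq\kappa\,\pp[U]$ for all $U$ and $\alpha$.
\end{defn}
By compactness, every infinite word $(\alpha_t)$ is an \emph{itinerary} of some $\zeta$, meaning that $\TT^t\zeta\in Z_{\alpha_t}$ for all $t$.

We use three classical facts. Let $\omega=(\sqrt5-1)/2$.
\begin{enumerate}[(F1)]
\item \emph{Persistence} \cite[Theorem 4.1]{HPS}. Suppose that a $C^3$ embedding of a neighbourhood of the unit circle into $\cc$ rotates that circle and uniformly contracts its normal direction. Then, in a fixed annulus, the maximal invariant set of every sufficiently $C^3$-close map is a $C^3$ circle, which depends continuously on the map in the $C^3$ topology.
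\item \emph{Linearization} \cite{Herman,Yoccoz}. An orientation-preserving $C^3$ circle diffeomorphism with rotation number $\omega$ is conjugate to the rotation by a diffeomorphism of class $C^{2-\eps}$ for all $\eps>0$. In particular the conjugacy has a $\frac12$-H\"older derivative.
\item \emph{Discrepancy} \cite[Chapter 2, Theorems 3.4 and 5.1]{KN}. If $g$ is a continuous function of bounded variation on $\rr/\zz$, then $|\sum_{t<N}g(\theta+t\omega)-N\int g|\leq C\operatorname{Var}(g)\log(N+2)$ for all $\theta$ and $N$, with $C$ absolute.
\end{enumerate}

\paragraph{Notational Conventions}
The constant $C_0$ is absolute. Other constants, written $C$ or implied by $O(\cdot)$, may change from line to line and may depend on $\sigma$, $m$, $n$ and the fixed network. They never depend on the input, the seed, the time or the accuracy.

\section{Main Results}\label{s_main}
The first result says that whenever the feed-forward architecture is universal, one of its orbits already is.

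\begin{thrm}[Characterization: Universality by Depth Alone]\label{thrm_char}
Let $\sigma$ be piecewise $C^3$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\sigma$ is not affine;
\item the networks \eqref{eq_net}, of all depths and sizes, are dense in $C(I,\rr^n)$;
\item some orbit of some tied network is universal for $\BB$;
\item there is a tied network of width at most $C_0(m+n)$ for which the orbit of Lebesgue-almost every seed is frequently universal for $\BB$.
\end{enumerate}
The network in (iv) can be chosen so that, for almost every $\zeta$, every $K\geq2$ and every $K$-Lipschitz $f\in\BB$, the set $\{N:\|f^\zeta_N-f\|\leq1/K\}$ has lower density at least $\exp(-K^C)$.
\end{thrm}

Thus the layer is fixed first, the seed is drawn next, and only then is the target revealed. The range of the targets must be bounded when $\sigma$ is bounded. This is a matter of scale: the integer multiples of the members of a universal orbit are dense in $C(I,\rr^n)$.

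Since the integer $N$ is the only description of the target, it has to be large. Let $\depth_\zeta(\FF,\eps)$ be the least $M$ such that every $f\in\FF$ is within $\eps$ of one of $f_1^\zeta,\dots,f_M^\zeta$. This is at least $\NN(\FF,\eps)$, as it would be for any sequence of functions whatsoever. The next result shows that being an orbit costs almost nothing more.

\begin{thrm}[Optimality: Depth Attains the Metric Entropy]\label{thrm_opt}
Let $\sigma$ be piecewise $C^3$ and non-affine. The tied network in Theorem~\ref{thrm_char} (iv) can be chosen with the following further property. For every countable family of H\"older-bounded subsets of $\BB$ there is one seed $\zeta$, with a frequently universal orbit, such that each $\FF$ in the family satisfies
\[
\NN(\FF,\eps)\;\leq\;\depth_\zeta(\FF,\eps)\;\leq\;\eps^{-C_\FF}\,\NN(\FF,\eps-2\eps^2),\qquad 0<\eps\leq\tfrac14,
\]
for some constant $C_\FF$.
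\end{thrm}

\begin{ex}[Smoothness Classes]
The unit ball $\FF_s$ of $C^s(I,\rr^n)$ satisfies $\log\NN(\FF_s,\eps)\asymp\eps^{-m/s}$ as $\eps\to0$ \cite{KT}. Hence one orbit of one $\tanh$ layer has $\log\depth_\zeta(\FF_s,\eps)\asymp\eps^{-m/s}$ for all rational $s>0$ simultaneously. The binary expansion of the depth is a code of optimal order for each of these classes.
\end{ex}

Both theorems come from the following construction. It assigns to each target a short word, which produces that target whenever it occurs in the itinerary of the seed, regardless of what has happened before.

\begin{thrm}[Construction: A Programmable Layer]\label{thrm_prog}
Let $\sigma$ be piecewise $C^3$ and non-affine. There are a tied network of width at most $C_0(m+n)$, a driver $\TT$ on its seeds, and an integer $D\geq1$ with the following property. For every $K\geq2$ and every $K$-Lipschitz $f\in\BB$ there are a word $U$ and an integer $N$, with $1\leq N\leq|U|\leq K^C$, such that for all seeds $\zeta$ and all $t\geq0$,
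\begin{equation}\label{eq_prog}
\TT^t\zeta\in[U]\quad\Longrightarrow\quad\big\|f^\zeta_{D(t+N)}-f\big\|\leq 1/K.
\end{equation}
\end{thrm}

For smooth $\sigma$, the layer has three parts. A \emph{memory} stores each input coordinate as a phase difference between two oscillators. Their invariant circle survives the errors of the layer, and the dynamics on it is conjugate to a rotation, so the input never fades. A \emph{driver}, made of perturbed logistic maps, emits the instructions. Finally, \emph{cells} add up signals very close to a repelling fixed point, where the layer is linear to any desired relative accuracy, and let the instability magnify the sum. The multiplier of that fixed point is made exactly equal to a multiplier of the driver, so all the summands receive the same weight. This weight is determined by the instructions and can be arbitrarily small. In this way fixed weights yield unlimited accuracy.

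\section{Applications}\label{s_app}
\subsection{Universal Approximators with One Generator}
The function space used in \cite{Kratsios} is $C(\rr^m,\rr^n)$. The restriction to a cube of inputs can be removed for many activation functions, and for rectifiers so can the restriction on the outputs.

\begin{thrm}[Universal Orbits on the Whole Space]\label{thrm_global}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\sigma$ be continuous with two affine pieces, whose slopes have different absolute values. Then there is a tied network of width at most $C_0(m+n)$ for which almost every orbit is frequently universal for $C(\rr^m,\rr^n)$.
\item Let $\sigma$ be continuous, and $C^3$ and non-affine on some open interval. Suppose that some network $\rr\to\rr$ of depth one is bounded and injective. Then there is a tied network for which almost every orbit is frequently universal for the subset $C(\rr^m,[-1,1]^n)$ of $C(\rr^m,\rr^n)$.
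\end{enumerate}
\end{thrm}

Part (ii) applies to $\tanh$, the logistic function and softplus; for the last, use $\sigma(u+1)-\sigma(u)$. Part (i) applies to ReLU and to the shifted Leaky-ReLU of \cite{Kratsios}. In the language of that paper, the architecture with the single generator $\mathscr F=\{S\}$, which sends the $J$-tuple $(S,\dots,S)$ to $L\circ S^J\circ E(\cdot,\zeta)$, has the universal approximation property on $C(\rr^m,\rr^n)$. Equivalently, the orbit of the \emph{affine} map $L$ under $g\mapsto g\circ S$ is dense after restriction to a fixed affine copy of $\rr^m$.

\subsection{Necessity of the Hypotheses}
The passage to a larger space, followed by this restriction, cannot be avoided.

\begin{prop}[No Network Has a Dense Orbit in the Input Dimension]\label{prop_nogo}
Let $S:\rr^m\to\rr^m$ be continuous. Let $g:\rr^m\to\rr$ be a network whose activation function is continuous and definable in an o-minimal structure. Then $\{g\circ S^N\}_{N\geq0}$ is not dense in $C(\rr^m)$.
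\end{prop}

By \cite{Wilkie}, this covers ReLU, Leaky-ReLU, $\tanh$, the logistic function and softplus. The next statement shows that the width in Theorem~\ref{thrm_char} has the optimal order, and that some regularity of $\sigma$ is needed.

\begin{prop}[Width and Regularity]\label{prop_sharp}
If a tied network of width $w$ has an orbit which is universal for $\BB$, then $w\geq\max\{m,n\}$, and $\sigma$ is not locally constant on a dense open set.
\end{prop}

For instance, the Cantor function, extended by constants, satisfies Theorem~\ref{thrm_char} (ii) by \cite{Leshno}, but it fails (iii).

\section{Conclusion}
For every non-affine piecewise $C^3$ activation function, the approximation power of the feed-forward architecture is already present in the iterates of one layer of linear width. The initial bias may be random, each target then recurs with positive frequency, and with a suitable bias the depth is an entropy-optimal description of the target.

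These are statements about expressiveness in exact real arithmetic; the depths involved are necessarily far beyond practical use. We have not determined the best constant in the width, nor whether the regularity can be lowered to that assumed in \cite{KidgerLyons}.

\appendix
\section{Proofs of Main Results}
A non-affine piecewise $C^3$ function either is $C^3$ and non-affine on some open interval (the \emph{smooth case}), or has two adjacent affine pieces with different slopes (the \emph{corner case}). We begin with two lemmas common to both cases.

\subsection{Two Reductions}
\begin{lem}[Unrolling]\label{lem_unroll}
Let $F:\rr^d\to\rr^d$ be a network of depth $D\geq1$ and size $w$. There are a layer $S$ on $\rr^{d+w}$ and an affine surjection $X:\rr^{d+w}\to\rr^d$ with $X\circ S^D=F\circ X$.
\end{lem}
\begin{proof}
Write $F$ as in \eqref{eq_net}. Let $u=(u_0,\dots,u_D)$, where $u_0\in\rr^d$ and $u_j$ has the dimension of the $j$-th hidden layer. Set
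\[
X(u)=W_D(u_D)+u_0-\sigma\bullet0,\qquad S(u)=\sigma\bullet\big(0,\,W_0(X(u)),\,W_1(u_1),\dots,W_{D-1}(u_{D-1})\big).
\]
For $1\leq j\leq D$, block $0$ of $S^j(u)$ is $\sigma\bullet0$, and block $j$ is the $j$-th hidden layer of $F$ at $X(u)$. Take $j=D$.
\end{proof}

An affine surjection has an affine right inverse. So it suffices to build a network $F$, whose dimension and size are at most an absolute multiple of $m+n$, with an initial state affine in $(x,\zeta)$ and an affine readout. Its output at time $t$ is then $f^\zeta_{Dt}(x)$ for a tied network. From now on, time counts iterations of $F$.

The next lemma represents a function by thresholds, and tolerates arbitrary bounded errors near their jumps.

\begin{lem}[Threshold Sums]\label{lem_stair}
Fix a cube $\Omega\subset\rr^m$ and $B\geq1$. Let $K\geq2$ and let $g:\Omega\to[-1,1]$ be $K$-Lipschitz. There are $J\leq K^C$ affine functions $\ell_j$, with coefficients bounded by $K^C$, and numbers $0<\alpha_j\leq K^C$, such that
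\[
\Big|g(\xi)-\sum_{j\leq J}\alpha_j\chi_j\Big|\leq1/K
\]
whenever $\xi\in\Omega$, all $\chi_j\in[-B,B]$, and $\chi_j=\sgn\ell_j(\xi)$ for each $j$ with $|\ell_j(\xi)|\geq1$. Here $C$ depends on $\Omega$ and $B$.
\end{lem}
\begin{proof}
Extend $g$ to a periodic function by reflections. Its Fej\'er mean of order $q$ has error $O(K\log q/q)$. Hence $g$ is within $1/(2K)$ of a sum of $P\leq K^C$ functions $\varphi(\lambda(\xi))$, where $\lambda$ is affine, $|\lambda|\leq1$ on $\Omega$, $|\varphi|\leq2$, and $\varphi$ is $\Lambda$-Lipschitz with $\Lambda\leq K^C$.

For each of them put $t_i=-1+2i/q$ and $\ell_i=q(\lambda-t_i)$, and consider
\[
\varphi(t_0)+\sum_{i=1}^q\big(\varphi(t_i)-\varphi(t_{i-1})\big)\frac{1+\chi_i}2 .
\]
If $\chi_i=1$ when $\ell_i(\xi)\geq0$ and $\chi_i=-1$ otherwise, this is within $2\Lambda/q$ of $\varphi(\lambda(\xi))$. At most one $i$ has $|\ell_i(\xi)|<1$, so for any admissible $\chi_i$ the error is at most $(B+3)\Lambda/q$. Take $q=\lceil2(B+3)\Lambda PK\rceil$. Constant terms correspond to $\ell\equiv1$. A negative coefficient is made positive by replacing $(\ell,\chi)$ with $(-\ell,-\chi)$.
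\end{proof}

\subsection{The Smooth Case: Components}
Choose a point $a_*$ near which $\sigma$ is $C^3$ and at which $\sigma'\sigma''\neq0$. As $\delta\to0$,
\begin{equation}\label{eq_fd}
\frac{\sigma(a_*+\delta u)-\sigma(a_*)}{\delta\sigma'(a_*)}\to u,\qquad
\frac{\sigma(a_*+\delta u)+\sigma(a_*-\delta u)-2\sigma(a_*)}{\delta^2\sigma''(a_*)}\to u^2
\end{equation}
in $C^3$ on compact sets. A polynomial map $P$ is computed by a layered circuit of affine maps, identities and squares, of any sufficiently large depth. Substituting \eqref{eq_fd} gives networks $P^\delta\to P$, in $C^3$ on compact sets, whose depth and size do not depend on $\sigma$ or $\delta$. We apply this, with a common depth $D$, to
\begin{gather*}
T_0(c)=4c(1-c),\qquad G_0(a,y)=(1-a)\phi_0(y),\qquad H_0(c,e,r)=cer/100,\\
Q_0(z)=z(5-|z|^2)/4,\qquad R_0(z,z')=\operatorname{Im}(z\overline{z'}).
\end{gather*}
Here $z,z'\in\cc=\rr^2$, and $\phi_0(y)$ is the fourth iterate of $u\mapsto(3u-u^3)/2$ evaluated at $64y/81$. On $Y=[-\frac65,\frac65]$ the function $\phi_0$ is odd, $|\phi_0|<1$ and $\phi_0'>0$. Moreover $\phi_0'(0)=4$, $\phi_0'''(0)<0$, and $\phi_0''<0$ on $(0,\frac65]$.

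A few identities have to hold exactly, and we enforce them by linear operations. Put
\begin{align*}
\tilde T(c)&=T_0^\delta(c)+T_0^\delta(1-c), &\tilde G(a,y)&=G_0^\delta(a,y)-G_0^\delta(1,y),\\
T(c)&=\frac{\tilde T(c)-\tilde T(0)}{\tilde T(\frac12)-\tilde T(0)},\quad \mu=T'(0), & G(a,y)&=\mu\,\frac{\tilde G(a,y)-\tilde G(a,-y)}{2\,\partial_y\tilde G(0,0)},\quad \phi=G(0,\cdot).
\end{align*}
Let $H$ be the odd part in $r$ of $H_0^\delta(c,e,r)-H_0^\delta(0,e,r)-H_0^\delta(c,0,r)+H_0^\delta(0,0,r)$. Then $T,G,H$ are networks of depth $D$ and of absolutely bounded size. They converge to $T_0,G_0,H_0$ in $C^3$ on compact sets, and
\begin{gather*}
T(1-c)=T(c),\quad T(0)=0,\quad T(\tfrac12)=1,\\
G(1,y)=0,\quad \phi\text{ is odd},\quad \phi'(0)=\mu,\qquad H(0,e,r)=H(c,0,r)=0 .
\end{gather*}
We fix $\delta$ so small that the finitely many requirements in the next three lemmas hold, and that $\mu\geq2$, $|G|\leq\frac{11}{10}$ on $[0,1]\times Y$, and $|H|\leq\frac1{10}$ on $[0,1]^2\times[-2,2]$.

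\begin{lem}[The Driver]\label{lem_driver}
The map $T$ is concave on $[0,1]$, and it is a driver with $Z_0=[0,\frac12]$ and $Z_1=[\frac12,1]$. Each $[U]$ is an interval of length at most $2(2/3)^{|U|}$.
\end{lem}
\begin{proof}
Since $T''<0$, each $Z_\alpha$ is mapped bijectively onto $[0,1]$. By the exact identities and Taylor's formula,
\[
T=4c(1-c)A_1,\qquad 1-T=(1-2c)^2A_2,\qquad T'=4(1-2c)A_3,
\]
where $A_i\to1$ in $C^1[0,1]$ as $\delta\to0$. In the coordinate $\theta\in[0,1]$ with $c=\sin^2(\pi\theta/2)$, the derivative of each branch has absolute value
\[
|T'|\sqrt{\frac{c(1-c)}{T(1-T)}}=\frac{2A_3}{\sqrt{A_1A_2}} .
\]
This is at least $3/2$, and its logarithm is Lipschitz in $\theta$. So $[U]$ has $\theta$-length at most $(2/3)^{|U|}$. On $[U]$, the logarithm of the absolute $\theta$-derivative of $T^{|U|}$ therefore varies by at most $C\sum_j(2/3)^j$. As $T^{|U|}$ maps $[U]$ onto $[0,1]$ and $[U\alpha]$ onto $Z_\alpha$, the measure $\pp=d\theta$ has the required property.
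\end{proof}

Any finite product of copies of $T$ is a driver, with the product measure. The points with itineraries $0^\infty$ and $1^\infty$ are the fixed points $0$ and $p\approx3/4$. Define
\[
h(r)=\partial_cH(0,p,r).
\]

\begin{lem}[The Amplifier]\label{lem_amp}
The function $h$ is odd and $h'>0$ on $[-2,2]$. On $Y$ we have $0<\phi'\leq\mu$. The map $\phi$ has a fixed point $y_*>0$ which attracts each compact subset of $(0,\frac65]$ at a uniform exponential rate. There is an odd, non-decreasing, $1$-Lipschitz function $\psi:\rr\to Y$ with
\begin{equation}\label{eq_psi}
\psi(\mu s)=\phi(\psi(s)),\qquad|\psi(s+v)-\psi(s)-v|\leq C|v|(|s|+|v|).
\end{equation}
\end{lem}
\begin{proof}
The function $h$ is odd by construction, and $h'$ is close to $p/100$. Since $\phi$ is odd and $C^3$-close to $\phi_0$, we have $\phi'>0$ on $Y$ and $\phi''<0$ on $(0,\frac65]$. Together with $\phi'(0)>1$ and $\phi(\frac65)<\frac65$, this gives the claims on $\phi$.

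Let $\psi_j(s)=\phi^j(\mu^{-j}s)$, which is defined for large $j$. For $s\geq0$ it decreases in $j$, because $0\leq\phi(y)\leq\mu y$ for $y\geq0$. So $\psi=\lim\psi_j$ exists and satisfies the functional equation. The derivative $\psi_j'(s)$ is a product of $j$ factors in $[0,1]$, and the $i$-th factor is at least $1-C\mu^{i-j}|s|$. Hence $\max\{0,1-C|s|\}\leq\psi_j'(s)\leq1$. Integrate and let $j\to\infty$.
\end{proof}

By \eqref{eq_psi} there is $s_*\in(0,1]$ such that $\psi$ is a bi-Lipschitz bijection from $[-s_*,s_*]$ onto $[-\rho,\rho]$, where $\rho=\psi(s_*)>0$.

\begin{lem}[The Memory]\label{lem_mem}
There are $\nu\in\rr$, $z_*,z_{**}\in\cc$ and an increasing bi-Lipschitz function $\xi$ on $[-1,1]$ with the following property. Let $Q=e^{2\pi i\nu}Q_0^\delta$ and $R=R_0^\delta$. For $x\in[-1,1]$ and $r_0\in[-2,2]$ put
\[
r_{t+1}=R\big(Q^t(z_*+xz_{**}),\,Q^t(z_*)\big).
\]
Then $|r_t|\leq2$ for all $t$, and for all $t_0,N\geq0$,
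\begin{equation}\label{eq_mem}
\Big|\sum_{t=t_0}^{t_0+N-1}h(r_t)-N\xi(x)\Big|\leq C\log(N+2).
\end{equation}
\end{lem}
\begin{proof}
\emph{The circle.} The map $e^{2\pi i\nu}Q_0$ rotates the unit circle and has radial derivative $\frac12$ on it. By (F1) and compactness, for small $\delta$ and all $\nu\in[0.5,0.7]$, the map $e^{2\pi i\nu}Q_0^\delta$ has an invariant $C^3$ circle, which is $C^3$-close to the unit circle and depends continuously on $\nu$. Its rotation number is continuous in $\nu$ and close to $\nu$. So we can choose $\nu$ to make it equal to $\omega$. By (F2), the circle has a regular counterclockwise parametrization $\gamma:\rr/\zz\to\cc$, with $\frac12$-H\"older derivative, such that $Q(\gamma(\theta))=\gamma(\theta+\omega)$.

\emph{The asymptotic phase.} Near the circle use the coordinates $z=(1+v)\gamma(\theta)$. In them $Q$ has a $\frac12$-H\"older derivative and sends $(\theta,0)$ to $(\theta+\omega,0)$. On the circle, the $v$-derivative of its second component is close to $\frac12$. Let $(\theta_t,v_t)$ be the orbit of $\gamma(0)+u\gamma'(0)$, with $\theta_t$ lifted to $\rr$, and let dots denote derivatives in $u$. For small $|u|$,
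\begin{align*}
|v_{t+1}|&\leq\tfrac23|v_t|, & |\theta_{t+1}-\theta_t-\omega|&\leq C|v_t|,\\
|\dot v_{t+1}|&\leq\tfrac23|\dot v_t|+C|v_t|^{1/2}|\dot\theta_t|, & |\dot\theta_{t+1}-\dot\theta_t|&\leq C|\dot v_t|+C|v_t|^{1/2}|\dot\theta_t| .
\end{align*}
By the first line, $\theta_t=t\omega+\Theta(u)+O((2/3)^t)$ for some function $\Theta$ with $\Theta(0)=0$. If $|\dot\theta_j|\leq2$ for $j\leq t$, summing the second line gives
\[
|\dot\theta_{t+1}-\dot\theta_0|\leq C\big(|\dot v_0|+|v_0|^{1/2}\big).
\]
As $u\to0$ we have $(\dot\theta_0,\dot v_0,v_0)\to(1,0,0)$. By induction, there is $\tau>0$ such that $\dot\theta_t\in[\frac12,\frac32]$ for all $t$ and all $|u|\leq\tau$. Thus $\Theta$ is increasing and bi-Lipschitz on $[-\tau,\tau]$.

\emph{The time average.} The function $\Xi(\theta,\vartheta)=h(R(\gamma(\theta+\vartheta),\gamma(\theta)))$ is $C^1$. For $|z|=1$, the derivative of $R_0(\cdot,z)$ at $z$ in the direction $iz$ equals $1$. The unit tangent of $\gamma$ is close to $i\gamma$, and $h'>0$. So $\partial_\vartheta\Xi(\theta,0)>0$ for every $\theta$. After decreasing $\tau$, the function
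\[
\xi(x)=\int_0^1\Xi(\theta,\Theta(\tau x))\,d\theta
\]
is therefore increasing and bi-Lipschitz. Take $z_*=\gamma(0)$ and $z_{**}=\tau\gamma'(0)$. The orbits stay near the unit circle, so $|r_t|\leq2$. Finally $h(r_{t+1})=\Xi(t\omega,\Theta(\tau x))+O((2/3)^t)$, and (F3) gives \eqref{eq_mem}.
\end{proof}

\subsection{The Smooth Case: Cells}
A \emph{cell with $q$ inputs} has a value $y\in Y$ and $q+2$ \emph{controls} in $[0,1]$: a reset $a$, a ramp $c$, and gates $e^1,\dots,e^q$. Each control evolves under $T$. Given input signals $r^i_t\in[-2,2]$, the value evolves by
\begin{equation}\label{eq_cell}
y_{t+1}=G(a_t,y_t)+\frac1q\sum_{i=1}^qH(c_t,e^i_t,r^i_t).
\end{equation}
By the bounds on $G$ and $H$, the value remains in $Y$ whatever the controls are.

\begin{lem}[Summation with Arbitrary Accuracy]\label{lem_cell}
Let $0<\eta\leq1$ and $N\geq1$. Let $\epsilon^i_t\in\{0,1\}$, with $\epsilon_t^i=0$ for $t\geq N$. Let $J$ be the total number of maximal runs of ones in these $q$ sequences, and let $M=\eta\sum_{i,t}\epsilon^i_t$. Set $a_0=1$ and $c_0=\eta\mu^{-N}$, and let $e^i_0$ have itinerary $(\epsilon^i_t)_t$. Then, for all $y_0\in Y$ and all input signals,
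\[
\Big|y_N-\psi\Big(\frac{\eta}{\mu q}\sum_{i,t}\epsilon^i_t\,h(r^i_t)\Big)\Big|\leq C\eta(1+J+M),
\]
and $y_{t+1}=\phi(y_t)$ for all $t\geq N$.
\end{lem}
\begin{proof}
We have $a_t=0$ for $t\geq1$, and $G(1,y_0)=0=\phi(0)$. So we may assume that $y_0=0$ and that the first term of \eqref{eq_cell} is always $\phi(y_t)$. For $t\geq N$ all gates equal $0$, which gives the last claim.

Put $u_t=\eta\mu^{t-N}$. From $\mu c-Cc^2\leq T(c)\leq\mu c$ we get $c_t\leq u_t$ and $u_{t+1}-c_{t+1}\leq\mu(u_t-c_t)+Cu_t^2$. Hence $0\leq u_t-c_t\leq Cu_t^2$.

Put $d_t=\sum_i|e^i_t-\epsilon^i_tp|$. If the $j$ symbols of a gate starting at time $t$ are equal, then by Lemma~\ref{lem_driver} that gate is within $2(2/3)^j$ of the corresponding fixed point. There are at most $2J$ finite runs of equal symbols, so $\sum_td_t\leq CJ$.

Put $k_t=\frac1q\sum_i\epsilon^i_th(r^i_t)$. Since $H(0,e,r)=0$, and $\partial_cH(0,\epsilon p,r)=\epsilon h(r)$ for $\epsilon\in\{0,1\}$, Taylor's formula gives
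\[
\Big|\frac1q\sum_iH(c_t,e^i_t,r^i_t)-u_tk_t\Big|\leq Cu_t(u_t+d_t).
\]

Define $s_0=0$ and $s_{t+1}=\mu s_t+u_tk_t$. Then $s_t=\mu^{-1}u_t\sum_{j<t}k_j$. So $s_N$ is the argument of $\psi$ in the statement, and $|s_t|\leq CM\mu^{t-N}$. By \eqref{eq_psi},
\[
\psi(s_{t+1})=\phi(\psi(s_t))+u_tk_t+O\big(u_t(|s_t|+u_t)\big).
\]
Since $\phi$ is $\mu$-Lipschitz, the error $\Delta_t=|y_t-\psi(s_t)|$ satisfies $\Delta_0=0$ and
\[
\Delta_{t+1}\leq\mu\Delta_t+Cu_t(u_t+d_t+|s_t|).
\]
As $\mu^{N-t}u_t=\eta$, we conclude that $\Delta_N\leq C\eta\sum_{t<N}(u_t+d_t+|s_t|)\leq C\eta(1+J+M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_prog} in the smooth case]
The state of $F$ consists of:
\begin{itemize}
\item oscillators $z^0,\dots,z^m\in\cc$, which evolve under $Q$, from $z^0_0=z_*$ and $z^j_0=z_*+x_jz_{**}$;
\item signals $r^1,\dots,r^m$, with $r^j_{t+1}=R(z^j_t,z^0_t)$;
\item a \emph{hidden cell} $y^0$ with the $q=2m+2$ inputs $\pm r^0,\dots,\pm r^m$, where $r^0\equiv1$;
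\item \emph{output cells} $y^1,\dots,y^n$, each with the single input $y^0$;
\item the $k=2m+4+3n$ controls of these cells, whose initial value is the seed $\zeta$.
\end{itemize}
Signals and cell values start at $0$. The readout is $(y^1,\dots,y^n)/\rho$, and $\TT$ is the product of $k$ copies of $T$. The update $F$ is a network of depth $D$, whose dimension and size are at most an absolute multiple of $m+n$, so Lemma~\ref{lem_unroll} applies. For $x\in I$ write $\xi(x)=(\xi(x_1),\dots,\xi(x_m))$. This is a bi-Lipschitz map onto a cube $\Omega$.

\emph{Step 1: finite words suffice.} The signals do not depend on the controls, and $T,G,H$ are Lipschitz on their domains. Consider two runs from a time $t_0$, with the same signals and the same cell values at $t_0$, whose controls share their next $l$ symbols. By Lemma~\ref{lem_driver}, there is a constant $\Lambda\geq2$ such that their cell values at time $t_0+j$ differ by at most
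\begin{equation}\label{eq_trunc}
2\Lambda^j(2/3)^l.
\end{equation}
The same holds for the hidden cell on its own, since it does not depend on the other controls. We may therefore prescribe the controls exactly, and afterwards keep only an initial segment of their itinerary.

\emph{Step 2: one threshold.} Let $K\geq2$, let $\ell$ be affine with coefficients bounded by $K$, and let $\lambda\leq K$ be a positive integer. We claim that there are a word $V$ for the controls of the hidden cell and an integer $N'$, with $N'+\lambda\leq|V|\leq CK^2$, having the following property. If these controls lie in $[V]$ at any time $t_0$, then, whatever the value $y^0_{t_0}$,
\begin{equation}\label{eq_thr}
\sum_{t=t_0+N'}^{t_0+N'+\lambda-1}\big|y^0_t-y_*\sgn\ell(\xi(x))\big|\leq C\qquad\text{whenever }|\ell(\xi(x))|\geq1 .
\end{equation}
We call this range of $t$ the \emph{window} of $V$.

Write $\ell(\xi)=\beta_0h(1)+\sum_{j\geq1}\beta_j\xi_j$, with $|\beta_j|\leq CK$. Let $\eta=\eta_0/K$, $N_j=\lfloor\mu q|\beta_j|/\eta\rfloor$ and $N'=1+\max_jN_j$. Apply Lemma~\ref{lem_cell} from time $t_0$, with duration $N'$. Give the gate of the input $(\sgn\beta_j)r^j$ the itinerary $1^{N_j}0^\infty$ when $\beta_j\neq0$, and give all other gates the itinerary $0^\infty$. Since $h$ is odd, \eqref{eq_mem} shows that the argument of $\psi$ is $\ell(\xi(x))+O(\eta\log(N'+2))$. Also $J\leq m+1$ and $M\leq CK$. Hence
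\[
\big|y^0_{t_0+N'}-\psi(\ell(\xi(x)))\big|\leq C\eta\big(K+\log(K/\eta)\big)\leq\psi(1)/2,
\]
if $\eta_0$ is a sufficiently small constant, independent of $K$. When $|\ell(\xi(x))|\geq1$, the value $y^0_{t_0+N'}$ thus has the sign of $\ell(\xi(x))$ and modulus at least $\psi(1)/2$. From then on it evolves under $\phi$, so \eqref{eq_thr} holds for these exact controls by Lemma~\ref{lem_amp}.

Let $V$ consist of their first $l$ symbols, where $l$ is the least integer with $l\geq N'+\lambda$ and $\Lambda^{N'+\lambda}(2/3)^l\leq1/K$. Then $l\leq CK^2$. By \eqref{eq_trunc}, passing to any other controls in $[V]$ changes the sum in \eqref{eq_thr} by at most $2$. This proves the claim.

\emph{Step 3: a sum of thresholds.} Let $f=(f_1,\dots,f_n)\in\BB$ be $K$-Lipschitz, and define
\[
g_i=\psi^{-1}\circ(\rho f_i)\circ\xi^{-1}:\Omega\to[-s_*,s_*].
\]
Choose $K'\leq CK$ such that each $g_i$ is $K'$-Lipschitz and $3/K'\leq\rho/K$. Apply Lemma~\ref{lem_stair} to each $g_i$, with $K'$ and $B=h(\frac65)/h(y_*)$. List all the resulting pairs as $(\ell_j,\alpha_j)_{j\leq J}$, and let $\mathcal J_i$ index those which belong to $g_i$. For a number $\eta\in(0,1]$ chosen below, put
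\[
\lambda_j=\Big\lceil\frac{\mu\alpha_j}{\eta\,h(y_*)}\Big\rceil .
\]
Let $V_j$ be the word given by Step 2 for $\ell_j$ and $\lambda_j$, and let $N=1+\sum_j|V_j|$.

Starting at any time $t_0$, give the controls of the hidden cell the itinerary $V_1\cdots V_J$ followed by zeros. Prescribe the controls of the $i$-th output cell as in Lemma~\ref{lem_cell}, with parameters $\eta$ and $N$, and with gate symbol $1$ exactly in the windows of the words $V_j$, $j\in\mathcal J_i$. These choices do not depend on $x$ or $t_0$.

Fix $x\in I$. If $|\ell_j(\xi(x))|\geq1$, put $\chi_j=\sgn\ell_j(\xi(x))$. Otherwise let $\chi_j\in[-B,B]$ be the mean of $h(y^0_t)/h(y_*)$ over the window of $V_j$. In both cases, using \eqref{eq_thr} in the first,
\[
\frac\eta\mu\sum_{t\in\text{window of }V_j}h(y^0_t)=\alpha_j\chi_j+O(\eta).
\]
For each output cell, the number $M$ in Lemma~\ref{lem_cell} is at most $C(J+\sum_j\alpha_j)$. Since $\psi$ is $1$-Lipschitz, Lemmas~\ref{lem_stair} and~\ref{lem_cell} give
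\[
\big|y^i_{t_0+N}-\rho f_i(x)\big|\leq\frac1{K'}+C\eta\Big(1+J+\sum_j\alpha_j\Big).
\]
The numbers $J$ and $\alpha_j$ are at most $K^C$ and do not depend on $\eta$. Taking for $\eta$ a fixed negative power of $K$, we make the right-hand side at most $2/K'$. Then $\lambda_j$, $|V_j|$ and $N$ are all at most $K^C$.

Finally, let $U$ consist of the first $l$ symbols of all the prescribed controls, where $l$ is the least integer with $l\geq N$ and $2\Lambda^N(2/3)^l\leq1/K'$. Then $|U|\leq K^C$. By \eqref{eq_trunc}, whenever the controls lie in $[U]$ at time $t_0$, the error at time $t_0+N$ is at most $3/K'\leq\rho/K$. Dividing by $\rho$ gives \eqref{eq_prog}.
\end{proof}

\subsection{The Corner Case}
\begin{proof}[Proof of Theorem~\ref{thrm_prog} in the corner case]
On a bounded interval, $u_+$ is an affine combination of two $\sigma$-neurons: one placed at the corner, and one placed inside an affine piece of non-zero slope. It therefore suffices to build a ReLU network $F$ whose state stays bounded.

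The state consists of the input $x$, which never changes, a control $c\in[0,1]$, which starts at $\zeta$, and registers $s,y^1,\dots,y^n$, which start at $0$. The readout is $(y^1,\dots,y^n)$. Put $x_0=1$, and number the following instructions from $1$ to $P$:
\[
v\gets0,\quad v\gets v/2,\quad v\gets2v\quad(v\text{ a register}),\qquad s\gets s\pm x_j,\qquad y^i\gets y^i\pm s_+ .
\]
Instruction $j$ adds an increment $\Delta_j$ to one register.

Divide $[0,1]$ into $2P$ equal closed intervals $Z_1,\dots,Z_{2P}$. Let $\TT$ be a continuous zigzag which maps each of them affinely onto $[0,1]$; this is a driver for Lebesgue measure. Let $\chi_j$ be the continuous function which is affine on each of these intervals, equals $1$ on $Z_{2j}$, and vanishes at all other division points. For $B\geq0$, let $\langle u\rangle_B=(u+B)_+-(u-B)_+-B$ be the truncation of $u$ to $[-B,B]$. With $B=2m+2$, update $c$ by $\TT$ and each register by
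\begin{equation}\label{eq_reg}
v\gets\Big\langle v+\sum_{j\text{ acting on }v}\langle\Delta_j\rangle_{B\chi_j(c)}\Big\rangle_B .
\end{equation}
This is a ReLU network of bounded depth, and its size is at most an absolute multiple of $m+n$. The registers stay in $[-B,B]$. If $c\in Z_{2j}$, then instruction $j$ alone is executed, and it is executed exactly provided that its increment and its result lie in $[-B,B]$. In particular, $v\gets0$ is always exact.

Apply Lemma~\ref{lem_stair} on $I$, using $\langle\ell_j(x)\rangle_1$ for the thresholds, and round the coefficients. This shows that each $f_i$ is within $1/K$ of a sum of at most $J\leq K^C$ terms $\pm2^q(\sum_{j=0}^m\beta_jx_j)_+$. Here $q=O(\log K)$ is a common positive integer, and the $\beta_j$ are dyadic numbers with $O(\log K)$ digits and $|\beta_j|<1/J$.

The program first resets all registers. For each term it resets $s$ and runs through the binary positions, from the last to the first. At each position it adds $(\sgn\beta_j)x_j$ to $s$ for every $j$ such that $|\beta_j|$ has digit $1$ there, and then it halves $s$. This yields $s=\sum_j\beta_jx_j$, with $|s|\leq2m+2$ throughout. The program then adds $\pm s_+$ to $y^i$, which keeps $|y^i|\leq m+1$. At the end it doubles each $y^i$ a total of $q$ times, and the final values have modulus at most $2$. So all instructions are executed exactly. The corresponding word $U$ of even symbols has length at most $K^C$, and it satisfies \eqref{eq_prog} with $N=|U|$.
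\end{proof}

\subsection{Frequency and Optimality}
\begin{proof}[Proof of Theorem~\ref{thrm_char}]
Clearly (iv) implies (iii). Scalar multiples of networks are networks, so (iii) implies (ii). An affine $\sigma$ produces only affine maps, so (ii) implies (i).

Assume (i), and take the tied network of Theorem~\ref{thrm_prog}. Fix a word $U$ of length $l$, and let $X_j$ be the indicator of the event $\TT^{jl}\zeta\in[U]$. Under $\pp$, its conditional expectation given the first $jl$ symbols is at least $\kappa^l$. By the strong law for bounded martingale differences,
\[
\liminf_{M\to\infty}\frac1M\sum_{j<M}X_j\geq\kappa^l
\]
almost surely. There are countably many words, so for almost every seed this holds for all $U$ at once. By \eqref{eq_prog}, for such a seed and every $K$-Lipschitz $f\in\BB$, the depths $N$ with $\|f^\zeta_N-f\|\leq1/K$ have lower density at least $\kappa^l/(Dl)$ for some $l\leq K^C$. This gives the quantitative claim. Since Lipschitz functions are dense in $\BB$, (iv) follows.
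\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_opt}]
The lower bound holds by definition. For the upper bound we use the same tied network.

Fix $\FF$ in the family and $j\geq2$, and cover $\FF$ by $\NN(\FF,1/j)$ balls of radius $1/j$. Replace each centre by the component-wise midpoint of the upper and lower envelopes of the members of $\FF$ in its ball. The new balls still cover $\FF$. Their centres lie in $\BB$ and obey the H\"older bound of $\FF$. By inf-convolution, each centre is within $1/(2j^2)$ of a $j^C$-Lipschitz member of $\BB$, where $C$ now depends on $\FF$. Theorem~\ref{thrm_prog} thus gives a word of length at most $j^C$ which produces that centre with error at most $j^{-2}$. List these words for $j=2,3,\dots$ in turn. Their total length through stage $j$ is at most $j^C\NN(\FF,1/j)$.

Take one such list for each $\FF$, and also the list $U,U,U,\dots$ for each non-empty word $U$. Number all the lists by $i=1,2,\dots$. If the total length of list $i$ up to and including a given entry is $l$, assign that entry the deadline $2^il$. The entries with deadline at most $t$ have total length at most $\sum_i2^{-i}t=t$. So, if all the entries are concatenated in the order of their deadlines, each one ends by its deadline. Let $\zeta$ have this itinerary.

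Every word occurs with positive lower frequency, so the orbit of $\zeta$ is frequently universal. Moreover, if list $i$ belongs to $\FF$, then \eqref{eq_prog} gives
\[
\depth_\zeta\big(\FF,\,j^{-1}+j^{-2}\big)\leq D\,2^ij^C\NN(\FF,1/j).
\]
For $j=\lceil1/\eps\rceil+1$ we have $j^{-1}+j^{-2}\leq\eps$ and $1/j\geq\eps-2\eps^2$. This proves the theorem.
\end{proof}

\section{Proofs of the Applications}
\begin{proof}[Proof of Theorem~\ref{thrm_global}]
(i) Let $a_*$ be the corner, and let $\lambda_-,\lambda_+$ be the slopes to its left and right. Then
\[
\sigma(a_*\pm u)-\sigma(a_*)=\lambda_+(\pm u)_+-\lambda_-(\mp u)_+ .
\]
Since $\lambda_+^2\neq\lambda_-^2$, these two equations express $u_+$ through two neurons on all of $\rr$. So the state no longer has to be bounded.

In the construction for the corner case, replace the constant $B$ by a state variable $B_t=2^t$, and store $\hat c_t=B_tc_t$ in place of $c_t$. If $g(c)=g_0+\sum_ig_i(c-t_i)_+$, then $Bg(c)=g_0B+\sum_ig_i(\hat c-t_iB)_+$. Hence the update $\hat c\gets2B\,\TT(c)$ and the updates \eqref{eq_reg} still form a ReLU network of linear size. The instruction $v\gets0$ is still always exact.

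Given $f\in C(\rr^m,\rr^n)$, a compact set and an accuracy, choose sums of ReLU ridge functions with dyadic coefficients which approximate the components of $f$ there. Form their program as before. After the initial resets, its increments and results are bounded uniformly on the compact set. So it is executed exactly at each of its sufficiently late occurrences. For almost every seed, every word occurs with positive lower frequency, and the claim follows.

(ii) Compose the given bounded injective network with the approximate identities in \eqref{eq_fd}, and rescale. This gives an injective network $\beta:\rr\to[-1,1]$ of depth $D$ with $\beta(0)=0$. In the construction for the smooth case, add state variables $\bar x_j$ which start at $x_j$ and are updated to $0$. Start all the oscillators at $\gamma(-\omega)$, and for $j\geq1$ use the update $z^j\gets Q(z^j)+\beta(\bar x_j)z_{**}$.

At time $1$, the oscillators are in the initial state belonging to the input $\beta\bullet x\in I$. The signals lie in $[-2,2]$ and the cell values lie in $Y$. From then on the added term vanishes. So, for almost every seed, the orbit approximates each $g(\beta\bullet x)$ with $g\in\BB$, uniformly on $\rr^m$ and with positive lower frequency. By Tietze's theorem, every $f\in C(\rr^m,[-1,1]^n)$ has this form on any given compact set.
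\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_nogo}]
Suppose that the orbit is dense. It remains dense after its first term is removed, so $S$ is injective. By invariance of domain, every $S^N$ is an open map.

Let $a\in\rr$ and $0<\eps<\frac12$. Some $g\circ S^N$ is within $\eps$ of $a-|x|$ on the closed unit ball. Its maximum over that ball is attained in the interior and is within $\eps$ of $a$. Since $S^N$ is open, this maximum is a local maximum value of $g$. So the local maximum values of $g$ are dense in $\rr$.

On the other hand, each of them is the supremum of $g$ over a ball with rational centre and radius, so they form a countable set. This set is definable, and hence finite by o-minimality. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_sharp}]
Universality forces $S\circ E(\cdot,\zeta)$ to be injective on $I$. Hence the affine map $E(\cdot,\zeta)$ is injective, and $w\geq m$. The range of $L$ is a closed affine subspace which must contain $[-1,1]^n$, so $w\geq n$. If $\sigma$ is locally constant on a dense open set, then so is each of the finitely many components of $S\circ E(\cdot,\zeta)$. That map is then constant on some ball in $I$, which contradicts injectivity.
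\end{proof}

\end{document}
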